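# A SHORT PROOF OF A CORRECTED ORACLE PROPERTY FOR SEMI-VARYING COEFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hu and Xia (2012) detect the constant coefficients of a varying coefficient model by penalizing successive differences. We show that their oracle theorem is false under its printed conditions, and give a short proof of a corrected version with the same conclusion. If the penalty weights are $o(n^{3/5})$ on the varying coefficients and of larger order than $n^2$ on the constant ones, then the model is identified consistently and the estimator is uniformly within $o_p(n^{-2/5})$ of the oracle. The order $n^2$ cannot be lowered for identification. We assume a Lipschitz kernel and a bandwidth with $n^{-1/2}\ll h\ll n^{-1/4}$. Least squares needs no other addition to the original regularity conditions. The same argument covers local likelihood, given an envelope condition and a Lipschitz information matrix.

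*Key words and phrases:* Convexity, group LASSO, kernel smoothing, oracle property, semi-varying coefficient model, summation by parts.

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani (1993)) lets the effects of predictors change with an index variable. For independent copies $(X_i,Y_i,Z_i)$, $1\le i\le n$, of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times[0,1]$, it specifies

$$Y_i=X_i^\top\beta_0(Z_i)+e_i,\qquad E(e_i\mid X_i,Z_i)=0.\tag{1.1}$$

The generalized version (Cai, Fan, and Li (2000)) has $g\{E(Y\mid X,Z)\}=X^\top\beta_0(Z)$ for a known link $g$. The model is semi-varying (Zhang, Lee, and Song (2002)) when $\beta_0(z)=\{\beta_{a0}^\top(z),\beta_{b0}^\top\}^\top$, with $d_0$ nonconstant coefficients followed by $d-d_0$ constant ones. We take $1\le d_0<d$ fixed. The split is unknown.

Xia, Zhang, and Tong (2004) chose the split by cross-validation. Hu and Xia (2012) adapted the kernel LASSO of Wang and Xia (2009) to this task by penalizing the successive differences of each coefficient. Wang and Kulasekera (2012) penalized local linear derivative estimates instead, and Li, Ke, and Zhang (2015) developed such a penalty for high-dimensional generalized models. Noh and Van Keilegom (2012) gave another consistent selection method. These results concern other estimators than that of Hu and Xia.

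Theorem 1 of Hu and Xia (2012) asserts an oracle property in the sense of Fan and Li (2001): the fitted varying coefficients are uniformly within $o_p(n^{-2/5})$ of those computed with $\beta_{b0}$ known. **That theorem cannot be proved as printed, because it is false.** So is their Proposition 1 on identification, which has the same penalty conditions. We know of no published correction.

Our treatment differs from theirs in three respects. First, we replace the lower bound on the penalty by one that is sharp for identification, and we weaken the upper bound. Second, we add assumptions: a Lipschitz kernel, $nh^2\to\infty$ for the bandwidth $h$, and, for likelihoods only, an envelope condition and a Lipschitz information matrix. Remark 1 compares the two sets of conditions. Third, the proof is simpler. Their argument treats the two losses separately, and draws on the uniform rates of Mack and Silverman (1982) and on expansions from Carroll et al. (1997) and Cai, Fan, and Li (2000). We treat one convex loss and need no sharp uniform rate. A second moment calculation bounds the partial sums of the oracle's score, and three deterministic comparisons finish the proof.

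The individual tools are known. Partial sums are the usual device for difference penalties (Mammen and van de Geer (1997); Davies and Kovac (2001)). The projection in Lemma A.3 is the efficient score construction of profile likelihood (Severini and Wong (1992)). Uniform convergence by integration by parts goes back to Nadaraya (1965). We also use localization by convexity (Pollard (1991)) and the basic inequality of LASSO theory (Bühlmann and van de Geer (2011)).

Section 2 defines the estimator, Section 3 states the corrected results, and Section 4 gives the counterexample. Section 5 lists what remains open. The Appendix contains the assumptions and proofs.

## 2. Methodology

### 2.1. The penalized estimator

Relabel the data so that $Z_1\le\dots\le Z_n$. Let $\psi_i(\beta)$ be either $(Y_i-X_i^\top\beta)^2$ or the negative log-likelihood $-\mathcal L\{g^{-1}(X_i^\top\beta),Y_i\}$. For a kernel $K$, put

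$$w_i(z)=\frac1{nh}K\Big(\frac{Z_i-z}{h}\Big),\qquad L_z(\beta)=\sum_{i=1}^n w_i(z)\psi_i(\beta),\qquad L_t=L_{Z_t}.$$

For $v\in\mathbb R^n$, let $Dv=(v_2-v_1,\dots,v_n-v_{n-1})^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For an $n\times d$ matrix $B$ with rows $\beta_t^\top$ and columns $B_j$, the criterion of Hu and Xia is

$$Q_\lambda(B)=n\sum_{t=1}^nL_t(\beta_t)+\sum_{j=1}^d\lambda_j\|DB_j\|,\qquad\lambda_j\ge0.\tag{2.1}$$

Its minimizer $\hat B$ has rows $\hat\beta(Z_t)^\top$. Following their Remark 1, we set $\hat\beta(z)=\hat\beta(z^*)$, where $z^*$ is a design point nearest to $z$.

Subscripts $a$ and $b$ denote the first $d_0$ and the last $d-d_0$ coordinates. The oracle estimator is

$$\hat\beta_{ora}(z)=\arg\min_{\beta_a}L_z(\beta_a,\beta_{b0}).\tag{2.2}$$

### 2.2. Tuning parameter

Let $a_n=\max_{j\le d_0}\lambda_j$ and $b_n=\min_{j>d_0}\lambda_j$. The printed conditions are

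$$nh^{-1/2}a_n\to0,\qquad nh^{-1/2}b_n\to\infty.\tag{2.3}$$

We replace them by

$$a_n=o(n^{3/5}),\qquad b_n/n^2\to\infty.\tag{2.4}$$

The first of these is weaker than its counterpart in (2.3), and the second is stronger. Random weights are allowed if the conditions hold in probability.

One can meet (2.4) without knowing the split. Let $\tilde\beta(z)$ minimize $L_z$, and let $V_j$ be the empirical variance of $\tilde\beta_j(Z_1),\dots,\tilde\beta_j(Z_n)$. Under the assumptions in the Appendix,

$$\lambda_j=(V_j+n^{-1})^{-4}\tag{2.5}$$

satisfies (2.4); see Remark 2. This is an adaptive weight (Zou (2006)) of the type used by Li, Ke, and Zhang (2015), with a higher exponent.

## 3. Theoretical Properties

Both results apply to either loss.

**Proposition 1** (Estimation sparsity)**.** *Assume* (A1)–(A4) *in the Appendix, $a_n=o(n)$, and $b_n/n^2\to\infty$. With probability tending to one, $\hat B$ exists, is unique, and has $D\hat B_j=0$ exactly when $j>d_0$. The fitted constants satisfy $\hat\beta_b-\beta_{b0}=O_p(n^{-1/2})$.*

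**Theorem 1** (Oracle property)**.** *Under the assumptions of Proposition 1,*

$$\max_{1\le t\le n}\|\hat\beta_a(Z_t)-\hat\beta_{ora}(Z_t)\|=O_p(n^{-1/2}+a_n/n).\tag{3.1}$$

*If also $a_n=o(n^{3/5})$, then*

$$\sup_{z\in[0,1]}\|\hat\beta_a(z)-\hat\beta_{ora}(z)\|=o_p(n^{-2/5}).\tag{3.2}$$

Statement (3.2) is the conclusion claimed by Hu and Xia. Under their condition on $a_n$ and the corrected condition on $b_n$, (3.1) gives the faster rate $n^{-1/2}$ at the design points.

## 4. A Counterexample

Let $Z$ be uniform on $[0,1]$, $W$ uniform on $\{0,2\}$, and $e$ standard normal, all independent. Set

$$X=(1,W)^\top,\qquad Y=Z+e.\tag{4.1}$$

Then $\beta_0(z)=(z,0)^\top$ and $d_0=1$. All the regularity conditions of Hu and Xia hold, as do ours.

**Theorem 2** (Necessity of a large penalty)**.** *In model* (4.1)*, use least squares with $K$ and $h$ as in* (A2)*, $\lambda_1=0$, and nonrandom $\lambda_2=b_n$.*

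*(i) If $b_n=o(n^{19/10})$, then for some $c>0$,*

$$\liminf_nP\Big\{\max_t|\hat\beta_1(Z_t)-\hat\beta_{ora}(Z_t)|\ge cn^{-2/5}\Big\}\ge\frac12.$$

*(ii) If $b_n=O(n^2)$, then $\liminf_nP(D\hat B_2\ne0)>0$.*

*Both statements also hold along subsequences.*

The choice $h=n^{-1/3}$, $b_n=n^{3/2}$ satisfies (2.3) and $nh^4\to0$, so it refutes both published statements. It also satisfies (2.3) with the factor $nh^{-1/2}$ inverted, so correcting a possible misprint of that kind would not help. The Gaussian likelihood, with $\lambda$ halved, gives the same estimator and refutes the generalized versions.

The published proof of identification asserts that the gradient of the penalty outweighs that of the loss. The former is $\lambda_jD^\top DB_j/\|DB_j\|$. Its norm never exceeds $2\lambda_j$, and is only of order $\lambda_j/n$ when $B_j$ is a slow cosine wave. Condition (2.3) even allows $\lambda_j\to0$.

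## 5. Conclusion

Under (A1)–(A4) and $a_n=o(n^{3/5})$, the condition $b_n/n^2\to\infty$ gives both identification and the oracle property. By Theorem 2(ii), no weaker growth condition on $b_n$ guarantees both. For (3.2) alone, the range between $n^{19/10}$ and $n^2$ remains open. We do not claim that our other assumptions are minimal.

The BIC consistency theorem of Hu and Xia (2012) is derived from their Proposition 1, so it needs a new proof. We make no claim about that theorem or about their particular adaptive weights.

## Appendix: Assumptions and Proofs

Write $\theta_i=\beta_0(Z_i)$, $\eta_i=\nabla\psi_i(\theta_i)$, and $H_i=\nabla^2\psi_i(\theta_i)$. We drop the subscript for a generic observation.

**(A1)** $Z$ has a density $f$ bounded away from $0$ and $\infty$ on $[0,1]$, and $\beta_0$ is Lipschitz.

**(A2)** $K$ is a symmetric Lipschitz density with compact support, which we scale to lie in $[-1,1]$. Also $nh^2\to\infty$ and $nh^4\to0$.

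**(A3)** $\psi$ is convex and twice continuously differentiable, and $E(\eta\mid Z)=0$. The matrix $\Gamma(z)=E(H\mid Z=z)$ is positive definite and Lipschitz on $[0,1]$.

**(A4)** There are $r>0$ and $M=M(X,Y,Z)$, with $EM^2<\infty$ and $E(M\mid Z)$ bounded, such that $\|\eta\|+\|H\|\le M$ and

$$\|\nabla^2\psi(\beta)-H\|\le M\|\beta-\theta\|\quad\text{whenever }\|\beta-\theta\|\le r.$$

**Remark 1.** For least squares, take $\Gamma(z)=2E(XX^\top\mid Z=z)$ and $M=2\|X\||e|+2\|X\|^2$. Conditions (C1)–(C6) of Hu and Xia then imply (A1), (A3), and (A4). Their theorem assumes $nh^4\to0$. It omits the Lipschitz condition on $K$ and any lower bound on $h$, although their Lemma A.1 needs both. Our lower bound is not the one in that lemma; it is slightly weaker than the condition $nh^2/(\log n)^2\to\infty$ of Fan and Huang (2005).

For likelihoods, we add (A4) and the Lipschitz property of $\Gamma$ to their (E1)–(E4). Condition (A4) holds for logistic regression if $E\|X\|^6<\infty$ and $E(\|X\|^3\mid Z)$ is bounded, and for Poisson regression if $X$ is bounded.

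Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. By (A4) and Taylor's formula, for $\|\beta-\theta_i\|\le r$,

$$\|\nabla\psi_i(\beta)\|\le CM_i,\qquad\|\nabla\psi_i(\beta)-\eta_i-H_i(\beta-\theta_i)\|\le M_i\|\beta-\theta_i\|^2.\tag{A.1}$$

Given $\mathcal Z=(Z_1,\dots,Z_n)$, the relabeled pairs $(X_i,Y_i)$ are independent, with the laws of $(X,Y)$ given $Z=Z_i$. Put

$$\hat f(z)=\sum_iw_i(z),\qquad I(z)=\{i:|Z_i-z|\le2h\}.$$

Symmetry of $K$ gives $\sum_tw_i(Z_t)=\hat f(Z_i)$.

We use two classical facts. The empirical distribution function of $Z$ satisfies $\sup|F_n-F|=O_p(n^{-1/2})$. Partial sums $S_k$ of independent centered variables satisfy Kolmogorov's inequality, $P(\max_{k\le n}|S_k|\ge x)\le x^{-2}ES_n^2$.

**Lemma A.1.** *Assume* (A1)–(A4)*. With probability tending to one, for all $z$,*

$$c\le\hat f(z)\le C,\qquad|I(z)|\le Cnh,\tag{A.2}$$

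*and $\sum_{i\in I(z)}M_i\le Cnh$. If $\xi=\xi(X,Y,Z)$ has $E(\xi\mid Z)=0$ and $E\|\xi\|^2<\infty$, then $\bar\xi(z)=\sum_iw_i(z)\xi_i$ satisfies*

$$\sup_z\|\bar\xi(z)\|=o_p(1),\qquad\sum_t\|\bar\xi(Z_t)\|^2=O_p(1/h).$$

**Proof.** Since $\sup|F_n-F|=o_p(h)$, the bound on $|I(z)|$ follows. Integration by parts gives $\sup|\hat f-E\hat f|\le Ch^{-1}\sup|F_n-F|=o_p(1)$, and $\frac12\inf f\le E\hat f(z)\le\sup f$. This proves (A.2).

Kolmogorov's inequality, applied coordinatewise given $\mathcal Z$, yields $\max_k\|\sum_{i\le k}\xi_i\|=O_p(n^{1/2})=o_p(nh)$. With $\xi=M-E(M\mid Z)$, this bounds the sum of $M_i$ over the block $I(z)$. The sequence $i\mapsto w_i(z)$ has maximum and total variation at most $C/(nh)$, so summation by parts gives $\sup_z\|\bar\xi(z)\|=o_p(1)$. Finally, on (A.2) we have $\sum_tw_i(Z_t)^2\le C/(nh)$, and hence

$$E\Big\{\sum_t\|\bar\xi(Z_t)\|^2\,\Big|\,\mathcal Z\Big\}\le\frac C{nh}\sum_iE(\|\xi_i\|^2\mid\mathcal Z)=O_p(1/h).\qquad\square$$

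From now on, inequalities are asserted on events whose probability tends to one. When we condition on $\mathcal Z$, we use only (A.2), which depends on $\mathcal Z$ alone. Define

$$\epsilon(z)=h+\Big\|\sum_iw_i(z)\eta_i\Big\|+\Big\|\sum_iw_i(z)\{H_i-\Gamma(Z_i)\}\Big\|.$$

By Lemma A.1 and (A2),

$$\sup_z\epsilon(z)=o_p(1),\qquad\sum_t\epsilon(Z_t)^2=O_p(nh^2+1/h)=o_p(n^{1/2}).\tag{A.3}$$

Let $\beta^o(z)=\{\hat\beta_{ora}^\top(z),\beta_{b0}^\top\}^\top$ and $\beta^o_t=\beta^o(Z_t)$.

**Lemma A.2.** *Assume* (A1)–(A4)*. There is $\rho>0$ such that, with probability tending to one, the following hold for all $z$.*

*(i) $\beta^o(z)$ exists, is unique, and satisfies $\|\beta^o(z)-\beta_0(z)\|\le C\epsilon(z)$.*

*(ii) The eigenvalues of $\nabla^2L_z(\beta)$ lie in $[c,C]$ whenever $\|\beta-\beta^o(z)\|\le\rho$.*

*(iii) $\|\nabla L_z(\beta^o(z))-\nabla L_z(\beta_0(z))-\hat f(z)\Gamma(z)\{\beta^o(z)-\beta_0(z)\}\|\le C\epsilon(z)^2$.*

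**Proof.** Lemma A.1 gives $\sum_iw_i(z)M_i\le C$. If $w_i(z)\ne0$, then $\|\theta_i-\beta_0(z)\|+\|\Gamma(Z_i)-\Gamma(z)\|\le Ch$. Hence (A.1) and (A4) give, for $\|x\|\le r/2$,

$$\|\nabla L_z(\beta_0(z))\|\le C\epsilon(z),\qquad\|\nabla^2L_z(\beta_0(z)+x)-\hat f(z)\Gamma(z)\|\le C\{\epsilon(z)+\|x\|\}.\tag{A.4}$$

For a small fixed $\rho$, the eigenvalues of the Hessian therefore lie in $[c,C]$ when $\|x\|\le2\rho$. On that ball,

$$L_z(\beta_0(z)+x)-L_z(\beta_0(z))\ge\tfrac c2\|x\|^2-C\epsilon(z)\|x\|.$$

The right side is positive on the sphere of radius $3C\epsilon(z)/c$. By convexity, the minimum over the subspace $x_b=0$ is attained inside this sphere, and by strict convexity there it is attained only once. This proves (i) and (ii). Integrating the second bound in (A.4) from $\beta_0(z)$ to $\beta^o(z)$ proves (iii). $\square$

By definition of the oracle, $\gamma_t=\nabla L_t(\beta^o_t)$ has $\gamma_{ta}=0$. To control its other coordinates, put $\|v\|_*=\|v\|+n\|Dv\|$ for $v\in\mathbb R^n$. The Cauchy–Schwarz inequality gives

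$$\max_t|v_t|\le\min_t|v_t|+n^{1/2}\|Dv\|\le n^{-1/2}\|v\|_*.\tag{A.5}$$

**Lemma A.3.** *Assume* (A1)–(A4)*. There is $R_n=O_p(1)$ such that*

$$\Big|\sum_t\gamma_{tj}v_t\Big|\le R_n\|v\|_*\quad\text{for all }v\in\mathbb R^n\text{ and }j>d_0.$$

**Proof.** Let $P_t=(-\Gamma_{ba}\Gamma_{aa}^{-1},\ \mathrm{Id})$, evaluated at $Z_t$. These matrices are uniformly bounded, $P_t\gamma_t=\gamma_{tb}$, and

$$P_t\Gamma(Z_t)x=0\quad\text{whenever }x_b=0.\tag{A.6}$$

Put $G_k=\sum_{t\le k}\gamma_{tb}$ and $T_k=\sum_{t\le k}P_t\nabla L_t(\theta_t)$. Applying (A.6) with $x=\beta^o_t-\theta_t$ in Lemma A.2(iii), and then (A.3), we get

$$\max_k\|G_k-T_k\|\le C\sum_t\epsilon(Z_t)^2=o_p(n^{1/2}).$$

Now write

$$T_k=\sum_i\zeta_{ik},\qquad\zeta_{ik}=\sum_{t\le k}w_i(Z_t)P_t\nabla\psi_i(\theta_t).$$

Given $\mathcal Z$, the $\zeta_{ik}$ are independent over $i$. By (A.1) and (A.2), $\|\zeta_{ik}\|\le CM_i$. If $w_i(Z_t)\ne0$, then (A.1) and (A3) give

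$$E\{\nabla\psi_i(\theta_t)\mid\mathcal Z\}=\Gamma(Z_i)(\theta_t-\theta_i)+O(h^2)=\Gamma(Z_t)(\theta_t-\theta_i)+O(h^2).$$

Since $(\theta_t-\theta_i)_b=0$, (A.6) removes the main term, and $\|E(\zeta_{ik}\mid\mathcal Z)\|\le Ch^2$. Thus

$$\max_kE(\|T_k\|^2\mid\mathcal Z)\le Cn^2h^4+C\sum_iE(M_i^2\mid\mathcal Z)=O_p(n).$$

By Markov's inequality,

$$R_n:=n^{-1/2}\|G_n\|+n^{-1}\Big(\sum_k\|G_k\|^2\Big)^{1/2}=O_p(1).$$

Summation by parts gives $\sum_t\gamma_{tb}v_t=G_nv_n-\sum_{k<n}G_k(Dv)_k$. By (A.5) and the Cauchy–Schwarz inequality, this has norm at most $R_n\|v\|_*$. $\square$

**Proof of Proposition 1.** Let $B^o$ have rows $\beta_t^{o\top}$. Minimize $Q_\lambda(B^o+U)$ over the compact set of matrices $U$ whose rows satisfy $\|u_t\|\le\rho$. Denote a minimizer by $U$ and its columns by $U_j$. We may assume $2a_n\le n$ and $b_n\ge(R_n+1)n^2$.

*Step 1. (Comparison with the oracle.)* For $j>d_0$ we have $DB^o_j=0$, so adding $U_j$ raises the penalty by at least $b_n\|DU_j\|$. For $j\le d_0$, it lowers the penalty by at most $2a_n\|U_j\|\le n\|U_j\|$. Divide the inequality $Q_\lambda(B^o+U)\le Q_\lambda(B^o)$ by $n$, and use Lemmas A.2(ii) and A.3:

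$$\frac c2\|U\|^2+\frac{b_n}n\sum_{j>d_0}\|DU_j\|\le R_n\sum_{j>d_0}\big(\|U_j\|+n\|DU_j\|\big)+\sum_{j\le d_0}\|U_j\|.$$

Therefore

$$\frac c2\|U\|^2+n\sum_{j>d_0}\|DU_j\|\le(R_n+1)\sqrt d\,\|U\|.$$

It follows that $\|U\|=O_p(1)$, and then that $\|U_j\|_*=O_p(1)$ for $j>d_0$. By (A.5),

$$\max_t\|u_{tb}\|=O_p(n^{-1/2}).\tag{A.7}$$

*Step 2. (Changing one row.)* Replace $u_{ta}$ by $0$ in a single row $t$. The result is feasible, and the penalty rises by at most $2\sqrt d\,a_n\|u_{ta}\|$. Since $\gamma_{ta}=0$, the gradient $\nabla_aL_t$ at the new point has norm at most $C\|u_{tb}\|$. So $L_t$ falls by at least $\frac c2\|u_{ta}\|^2-C\|u_{tb}\|\|u_{ta}\|$. Minimality of $U$ forces

$$\|u_{ta}\|\le C(\|u_{tb}\|+a_n/n)\quad\text{for every }t.\tag{A.8}$$

Hence $\max_t\|u_t\|=o_p(1)$, and the constraints are inactive. As $Q_\lambda$ is convex, and strictly convex near $B^o+U$, this matrix is its unique global minimizer $\hat B$.

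*Step 3. (Rescaling one column.)* Fix $j>d_0$ and define $v_t=u_{tj}-u_{nj}$. Then $Dv=D\hat B_j$. Since $v_n=0$, the first inequality in (A.5) gives $\|v\|\le n\|Dv\|$.

For $|\tau|<1$, adding $\tau v$ to $\hat B_j$ multiplies its penalty by $1+\tau$. The derivative of $Q_\lambda$ in $\tau$ vanishes at $0$, so Lemmas A.2(ii) and A.3 give

$$\begin{aligned}\lambda_j\|Dv\|&=-n\sum_t\partial_jL_t(\beta^o_t+u_t)\,v_t\\&\le n\big(R_n\|v\|_*+C\|U\|\|v\|\big)\le(2R_n+C\|U\|)\,n^2\|Dv\|.\end{aligned}$$

Because $\lambda_j/n^2\to\infty$, we have $Dv=0$ with probability tending to one. The rate for the fitted constants is (A.7).

Finally, $\max_t\|\hat\beta(Z_t)-\beta_0(Z_t)\|=o_p(1)$ by Step 2 and Lemma A.2(i), and the design points become dense. So no nonconstant coefficient is fitted as a constant. $\square$

**Proof of Theorem 1.** The bounds (A.7) and (A.8) are (3.1). It remains to compare the oracle at $z$ and at $z^*$.

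An interval of length $C\log n/n$ in $[0,1]$ contains no design point with probability at most $n^{-2}$, for $C$ large. A union bound gives $\Delta:=\sup_z|z-z^*|=O_p(\log n/n)=o_p(h)$. The difference $w_i(z)-w_i(z^*)$ then vanishes for $i\notin I(z)$, and is at most $C\Delta/(nh^2)$ in absolute value.

By Lemma A.2(i), $\beta^o(z^*)$ lies within $\rho$ of $\beta^o(z)$, and within $r$ of $\theta_i$ for $i\in I(z)$. Strong convexity, (A.1), and Lemma A.1 now give

$$\begin{aligned}c\|\beta^o(z^*)-\beta^o(z)\|&\le\|\nabla_aL_z(\beta^o(z^*))\|=\|\nabla_a(L_z-L_{z^*})(\beta^o(z^*))\|\\&\le\frac{C\Delta}{nh^2}\sum_{i\in I(z)}M_i\le\frac{C\Delta}h.\end{aligned}$$

Since $\Delta/h=o_p(n^{-1/2}\log n)$, (3.2) follows from (3.1). $\square$

**Remark 2.** The proof of Lemma A.2(i), without the restriction $x_b=0$, gives $\|\tilde\beta(z)-\beta_0(z)\|\le C\epsilon(z)$. By (A.3), $V_j=o_p(n^{-1/2})$ for $j>d_0$, while $V_j\to\operatorname{var}\{\beta_{0j}(Z)\}>0$ in probability for $j\le d_0$. So (2.5) has $a_n=O_p(1)$ and $b_n/n^2\to\infty$ in probability. The two preceding proofs use $\lambda$ only in pathwise inequalities, and so apply to these weights.

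**Proof of Theorem 2.** Write $w_{ti}=w_i(Z_t)$ and

$$\bar W_t=\frac{\sum_iw_{ti}W_i}{\hat f(Z_t)},\qquad s_t=\sum_iw_{ti}(W_i-\bar W_t)^2,\qquad y_t=\sum_iw_{ti}(W_i-\bar W_t)Y_i.$$

Condition on all the $(Z_i,W_i)$. By Lemma A.1 with $\xi=W-1$, we may assume (A.2) and $1/2\le\bar W_t\le3/2$ for all $t$. Then $c\le s_t\le C$.

Let $v=\hat B_2$. Minimizing out the unpenalized first column shows that

$$\hat\beta_1(Z_t)-\hat\beta_{ora}(Z_t)=-\bar W_tv_t,\tag{A.9}$$

and that $v$ minimizes $n\sum_t(s_tv_t^2-2y_tv_t)+b_n\|Dv\|$. Put $T(\phi)=\sum_t\phi_ty_t$. Perturbing $v$ in the directions $\pm\phi$ gives

$$\Big|T(\phi)-\sum_t\phi_ts_tv_t\Big|\le\frac{b_n}{2n}\|D\phi\|\quad\text{for every }\phi\in\mathbb R^n.\tag{A.10}$$

We need a lower bound on the variance of $T(\phi)$. Suppose $\phi$ depends only on the design, and has constant sign and $|\phi_t|\ge1/4$ on a block of $m$ consecutive indices, where $m/(nh)\to\infty$. Then $T(\phi)$ is conditionally normal, and the coefficient of $e_i$ in it is $\sum_t\phi_tw_{ti}(W_i-\bar W_t)$. For all but $Cnh$ indices $i$ in the block, every $t$ with $w_{ti}\ne0$ is also in the block. For these $i$ the terms share a sign, so the coefficient is at least $\hat f(Z_i)/8$ in absolute value. Thus the conditional variance satisfies

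$$\operatorname{var}T(\phi)\ge cm.\tag{A.11}$$

*Case 1. (Oracle property.)* Let $m=\lceil n^{4/5}\rceil$ and $J=\lfloor n/(2m)\rfloor$. Then $m/(nh)\to\infty$, because $nh^4\to0$. Define the disjointly supported tents

$$\phi^k_t=\big\{1-|t-(2k-1)m|/m\big\}_+,\qquad k=1,\dots,J.$$

By (A.11), there is $c_1>0$ such that $P\{|T(\phi^k)|\le c_1m^{1/2}\}\le1/4$ for every $k$. By Markov's inequality, with probability at least $1/2$, at least half of the $|T(\phi^k)|$ exceed $c_1m^{1/2}$. On that event, $\phi=\sum_k\operatorname{sign}\{T(\phi^k)\}\phi^k$ satisfies

$$T(\phi)\ge\tfrac12c_1Jm^{1/2}\ge cn^{3/5},\qquad\max_t|\phi_t|\le1,\qquad\|D\phi\|\le n^{1/2}/m.$$

Inequality (A.10) yields $cn^{3/5}\le Cn\max_t|v_t|+b_nn^{-13/10}$. The last term is $o(n^{3/5})$, so (A.9) proves (i).

*Case 2. (Identification.)* Take $\phi_t=(t-\bar t)/n$, where $\bar t=\sum_tts_t/\sum_ts_t$. Then $\sum_t\phi_ts_t=0$ and $\|D\phi\|\le n^{-1/2}$. If $v$ is constant and $b_n=O(n^2)$, (A.10) implies $|T(\phi)|\le Cn^{1/2}$.

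However, $\phi$ has constant sign and $|\phi_t|\ge1/4$ on either the first or the last quarter of the indices. So $\operatorname{var}T(\phi)\ge cn$ by (A.11). A normal variable with this variance exceeds $Cn^{1/2}$ in absolute value with probability bounded away from zero, whatever its mean. This proves (ii). Both arguments apply unchanged along subsequences. $\square$
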